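# Independent summands and the discrete total variation limit: the normal obstruction, the logistic exception, and a gamma bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the uniform null, the cyclic discrete total variation of a histogram with $n$ cells tends, after scaling, to the sum $D_n^c$ of absolute successive differences of a normal sample on a ring. Banić and Elezović showed that its cumulants of order $m<n$ are exactly $n\ell_m$, as if it were a sum of $n$ independent copies of one variable. We ask whether that variable exists. It does not: no positive multiple of $(\ell_m)$ is the cumulant sequence of a probability law. For large $n$, $D_n^c$ is at Kolmogorov distance at least $n^{-\beta}$ from every $n$-fold convolution, with an exponent $\beta$ that we do not compute. The same holds for samples from a Poisson law, from any nondegenerate law with $\mathbb E e^{|W|^{1+\varepsilon}}<\infty$, and from any nondegenerate symmetric law with all exponential moments, except for fair two-point laws. Some tail condition is necessary. For a standard logistic sample the variable exists and is exponential, and $D_n^c$ is within $2\cdot3^{-n}$ of the gamma law $\chi^2_{2n}$. Among nondegenerate laws with finite mean, only the logistic and the fair two-point laws admit an integrable telescoping correction that makes each term independent of the past. Comparison with the logistic case bounds the moment generating function of the non-cyclic normal limit, for every $n$, by that of a gamma law with the same mean.

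## 1. Introduction

For histogram counts $X\sim\operatorname{Mult}(N;\frac1n,\dots,\frac1n)$, the discrete total variation (DTV) and its cyclic version are
$$d=\sum_{j=1}^{n-1}|X_{j+1}-X_j|,\qquad d^c=d+|X_1-X_n|.$$
Let $W,W',W_1,W_2,\dots$ be independent with a common nondegenerate law $\mu$, the *parent*, and distribution function $F$. Put
$$D_n=\sum_{j=1}^{n-1}|W_{j+1}-W_j|,\qquad D_n^c=D_n+|W_1-W_n|.$$
When $N\to\infty$ with $n$ fixed, $\sqrt{n/N}\,d$ and $\sqrt{n/N}\,d^c$ converge in law to $D_n$ and $D_n^c$ with the standard normal parent [4, Theorem 3.1]. The Poisson parent gives the DTV of the Poissonized histogram.

Neighbouring terms of these sums are dependent. Nevertheless, Banić and Elezović [4, Proposition 4.6 and the text after it] found that the cumulants in the normal case satisfy
$$\kappa_m(D_n^c)=n\,\ell_m\qquad(m<n),\tag{1}$$
where $\ell_1=2/\sqrt\pi$, $\ell_2=1.0522\ldots$, and no $\ell_m$ depends on $n$. A relation of this form holds for every parent with an exponential moment (Lemma 2.1).

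We call a random variable with cumulants $\ell_1,\ell_2,\dots$ an *effective summand*. If one exists, the sum of $n$ independent copies of it has the same first $n-1$ moments as $D_n^c$, for every $n$. The gamma approximation recommended for the comb test [3] behaves like such a sum with a gamma summand. It is not exact, since the limiting ratios of the true skewness and excess kurtosis to the gamma values are $0.8370$ and $0.5783$ [4, Corollary 4.5]. This leaves two questions. Does the DTV limit have an effective summand at all? Is there a parent for which the gamma law is the right one?

We call a parent *light* if it satisfies at least one of the following conditions:

- (L1) $\mathbb E e^{|W|^{1+\varepsilon}}<\infty$ for some $\varepsilon>0$;
- (L2) $\mu$ is symmetric about a point and has all exponential moments;
- (L3) $\mu$ is a Poisson law.

A *fair two-point law* gives mass $\frac12$ to each of two points. The Kolmogorov distance is written $d_K$.

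**Relation to the literature.** Kamat [10] computed four moments of the normal $D_n$ and fitted Pearson curves to them. The paper [4] adds (1), the transfer operator used below, the extreme tail and a Borell–TIS bound. The law at finite $N$ is studied in [5]. We have not found either of our questions in these works or elsewhere.

The closest precedent concerns the signs of successive differences. For independent uniform $U_j$, the variables $\mathbf 1\{U_{j+1}<U_j\}+U_{j+1}-U_j$ are independent and uniform. This underlies the descriptions of Eulerian numbers by Tanny [17] and Stanley [16], and Theorem 4.1 is an analogue for absolute values. The correction used there is Gordin's martingale correction [8]. Other characterizations of the logistic law through exponential variables, based on order statistics, are in [2, 9].

The passage from the kernel $e^{t|x-y|}$ to a Schrödinger equation is familiar from interface models [6]. For the logistic density it gives the Pöschl–Teller equation [15], so the spectrum in Theorem 4.2 is classical. The factorization step in Theorem 3.1 follows the idea of Marcinkiewicz's theorem [14] and of the Gol'dberg–Ostrovskii theorem on ridge functions [7]. The monotonicity used in Section 5 is van Zwet's comparison of the normal and logistic laws [18].

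**Contributions.**

1. A light parent has an effective summand only if it is a fair two-point law (Theorem 3.1). For every other light parent, the normal included, approximation by $n$-fold convolutions is at best polynomially accurate (Theorem 3.3).
2. Among parents with finite mean, the logistic and fair two-point laws are exactly those for which an integrable telescoping correction makes each term independent of the past (Theorem 4.1).
3. For the logistic parent the effective summand is exponential. We give the Laplace transform of $D_n^c$ for all $n\ge2$, and an exponentially small bound on its distance from a gamma law (Theorem 4.2).
4. For the normal parent and all $n\ge2$, $D_n$ obeys the Chernoff bounds of the gamma law with shape $n-1$ and the same mean (Theorem 5.1).

**Organisation.** Section 2 collects properties of the transfer operator. Sections 3, 4 and 5 treat light parents, the logistic parent and the gamma bound. Section 6 states the scope of the results, and Section 7 lists open problems.

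## 2. The transfer operator

Assume $\mathbb E e^{\gamma|W|}<\infty$ for some $\gamma>0$. For $\operatorname{Re}t<\gamma/2$ the operators
$$K_t\psi(x)=\int e^{t|x-y|}\psi(y)\,\mu(dy)$$
form a holomorphic family of Hilbert–Schmidt operators on $L^2(\mu)$. As in [4, Remark 4.7], for $n\ge2$,
$$\mathbb E e^{tD_n^c}=\operatorname{Tr}K_t^n,\qquad \mathbb E e^{tD_n}=\langle K_t^{n-1}1,1\rangle.\tag{2}$$
For real $t$ put $\lambda(t)=\|K_t\|$.

**Lemma 2.1 (The top eigenvalue).**

(a) *$\lambda(t)$ is a simple eigenvalue with a positive eigenfunction. It is real-analytic and nondecreasing in $t$, and $\lambda(0)=1$.*

(b) *In a complex neighbourhood of $0$, uniformly in $n\ge2$,*
$$\mathbb E e^{tD_n^c}=\lambda(t)^n+O\big((C|t|)^n\big),\qquad \mathbb E e^{tD_{n+1}}=A(t)\lambda(t)^n+O\big((C|t|)^n\big),$$
*where $A$ is holomorphic and $A(0)=1$. Thus (1) holds with $\ell_m=(\log\lambda)^{(m)}(0)$, and $\ell_1=\mathbb E|W-W'|=2\int F(1-F)\,dx$.*

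(c) *If $\operatorname{Re}t<0$, then $\operatorname{Re}\langle K_t\psi,\psi\rangle\ge0$ for all $\psi$.*

(d) *If $\mu$ has all exponential moments, then for $t\ge0$*
$$M(t)\le\lambda(t)\le1+M(t),\qquad M(t)=\big(\mathbb E e^{2t(W-W')}\big)^{1/2}.$$

*Proof.* (a) The kernel is positive and nondecreasing in $t$, and $K_0$ is the projection onto the constants. Apply the Perron–Jentzsch theorem and analytic perturbation theory [11].

(b) Let $\Pi_t$ be the spectral projection of the eigenvalue near $1$, and let $K_t^\perp=K_t(I-\Pi_t)$. Since $K_0^\perp=0$, the Hilbert–Schmidt norm of $K_t^\perp$ is at most $C|t|$. Insert $K_t^n=\lambda^n\Pi_t+(K_t^\perp)^n$ into (2), and put $A(t)=\langle\Pi_t1,1\rangle$.

(c) The Fourier transform of $e^{t|x|}$ is $(ip-t)^{-1}+(-ip-t)^{-1}$, which is integrable in $p$ and has positive real part.

(d) The operator $K_t+K_{-t}$ has kernel $e^{tx}e^{-ty}+e^{-tx}e^{ty}$. It has rank at most two, and its largest eigenvalue is $1+M(t)$. By (a) and (c), $0\le K_{-t}\le I$. ∎

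For the rest of this section let $\mu$ have all exponential moments. Let $\psi\ne0$ satisfy $K_t\psi=z\psi$, with $t$ and $z\neq0$ complex. Extend $\psi$ continuously to $\mathbb R$ by $\psi=z^{-1}K_t\psi$, and put
$$g=2t/z,\qquad \eta(x)=e^{-tx}\psi(x),\qquad c(\psi)=z^{-1}\int\eta\,d\mu.$$
Splitting the integral at $y=x$ and differentiating gives
$$\eta(x)=c(\psi)+z^{-1}\int_{y>x}\big(e^{2t(y-x)}-1\big)\eta(y)\,\mu(dy),\tag{3}$$
$$\psi'(x+)-t\psi(x)=-g\,e^{tx}\int_{y>x}e^{2t(y-x)}\eta(y)\,\mu(dy),\tag{4}$$
$$\psi''=t^2\psi+g\,\psi\,\mu.\tag{5}$$
The last equation holds in the sense of distributions.

**Lemma 2.2 (Eigenfunctions in the tail).** *Let $\sigma=\operatorname{Re}t>0$. Then $c(\psi)\ne0$. If $b$ satisfies*
$$|g|\int_{y>b}e^{2\sigma(y-b)}\mu(dy)\le\frac{|t|}4,\tag{6}$$
*then $\psi(b)\ne0$ and $|\psi'(b+)|\le2|t|\,|\psi(b)|$.*

*Proof.* Condition (6) holds for all large $b$. Fix any $b$ satisfying it. The supremum $S$ of $|\eta|$ on $[b,\infty)$ is finite, because $\psi(x)=O(e^{\sigma|x|})$. By (3) and (6),
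$$|\eta(x)-c(\psi)|\le S/4\qquad(x\ge b).$$
If $S=0$, then $c(\psi)=0$, and Gronwall's inequality applied to (3) gives $\psi\equiv0$. So $S>0$. The displayed bound now yields $|c(\psi)|\ge3S/4$ and $|\eta(b)|\ge S/2$. Finally, (4) gives $|\psi'(b+)-t\psi(b)|\le\frac14|t|e^{\sigma b}S\le\frac12|t|\,|\psi(b)|$. ∎

## 3. The obstruction for light parents

**Theorem 3.1 (No effective summand).** *Let $\mu$ be light. If $(\tau\ell_m)_{m\ge1}$ is the cumulant sequence of a probability law for some $\tau>0$, then $\mu$ is a fair two-point law.*

The exception is real, since for a fair two-point law the terms of $D_n$ are independent. The factor $\tau$ shows that grouping the edges into blocks does not help. The proof rests on the next lemma, which will show that an analytic eigenvalue cannot vanish in the right half-plane.

**Lemma 3.2 (Excluded eigenvalues).** *Let $\mu$ have all exponential moments, and let $R\ge1$. There are arbitrarily large $g>0$ such that $2t/g$ is not an eigenvalue of $K_t$ for any $t$ with $\operatorname{Re}t\ge1/R$ and $|t|\le R$.*

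*Proof. Choice of $g$.* The function
$$\Theta(x)=\int_{y>x}e^{2R(y-x)}\mu(dy)$$
is nonincreasing and right-continuous, and it tends to $\infty$ as $x\to-\infty$. Also $\Theta(x)\le e^{-\gamma x}\,\mathbb E e^{\gamma W}$ for every $\gamma\ge2R$. Hence
$$b(v)=\min\{x:\Theta(x)\le e^{-v}\}$$
is nondecreasing and $o(v)$ as $v\to\infty$, and it tends to the right end of the support. Define $a(v)$ for the left tail by reflection.

Fix $0<\delta\le1/(16R^3)$ smaller than the diameter of the support. Then fix $L$ with $(e^{L-2R\delta}-1)/(4R)\ge1/\delta$. Since $b(v)-a(v)=o(v)$, there are arbitrarily large $v$ with
$$b(v)-b(v-L)<\delta,\qquad a(v-L)-a(v)<\delta,\qquad b(v)-a(v)>\delta.$$
For such a $v$ write $a=a(v)$, $b=b(v)$ and $g=e^v/(4R)$. Then (6) holds at $b$ for all the $t$ in question, and its reflection holds at $a$. Because $b-\delta<b(v-L)$,
$$e^{L-v}<\Theta(b-\delta)\le e^{2R\delta}\big\{\mu((b-\delta,b])+e^{-v}\big\}.$$
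This inequality and its reflection give
$$g\,\mu((b-\delta,b])\ge1/\delta,\qquad g\,\mu([a,a+\delta))\ge1/\delta.\tag{7}$$

*The energy estimate.* Suppose that $K_t\psi=(2t/g)\psi$ with $\psi\ne0$. Put
$$\mathcal E=\int_a^b|\psi'|^2dx+g\int_{[a,b]}|\psi|^2d\mu,\qquad \mathcal B=|\psi(a)|^2+|\psi(b)|^2.$$
Multiplying (5) by $\bar\psi$ and integrating over $[a,b]$ gives
$$\mathcal E+t^2\int_a^b|\psi|^2dx=\psi'(b+)\overline{\psi(b)}-\psi'(a-)\overline{\psi(a)}.$$
Multiply by $\bar t$ and take real parts. Since $\operatorname{Re}(\bar t\,t^2)>0$, Lemma 2.2 and its reflection give $(\operatorname{Re}t)\,\mathcal E\le2|t|^2\mathcal B$. Hence $\mathcal E\le2R^3\mathcal B$.

On the other hand, for $y\in(b-\delta,b]$,
$$|\psi(b)|^2\le2|\psi(y)|^2+2\delta\int_a^b|\psi'|^2dx.$$
Averaging over these $y$ with respect to $\mu$ and using (7), we get $|\psi(b)|^2\le2\delta\mathcal E$. The same holds at $a$. Therefore $\mathcal B\le8R^3\delta\,\mathcal B\le\mathcal B/2$, so $\psi(b)=0$. This contradicts Lemma 2.2. ∎

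*Proof of Theorem 3.1.* Let $\xi$ have the cumulants $\tau\ell_m$, and put $\Xi(t)=\mathbb E e^{t\xi}$.

*$\Xi$ is entire.* The moments of $\xi$ are the derivatives of $\lambda^\tau$ at $0$, so $\Xi=\lambda^\tau$ near $0$. A finite endpoint of the interval of convergence of a moment generating function is a singular point [14, Theorem 7.1.1]. A light parent has all exponential moments, so $\lambda^\tau$ is analytic on all of $\mathbb R$. Thus $\Xi$ is entire, $\Xi=\lambda^\tau$ on $\mathbb R$, and
$$|\Xi(t)|\le\lambda(\operatorname{Re}t)^\tau.\tag{8}$$

*The zeros of $\Xi$ are purely imaginary.* The regularized determinant $\det_2(I-uK_t)$ is entire in $(t,u)$, and it vanishes exactly when $1/u$ is an eigenvalue of $K_t$. The function $\lambda=\exp(\tau^{-1}\log\Xi)$ continues analytically along any path that avoids the zeros of $\Xi$. By the identity theorem, every such continuation is an eigenvalue of $K_t$.

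Let $t_0$ be a zero of $\Xi$ of order $p$; note that $t_0\ne0$. Write $t=t_0+e^\zeta$ with $\operatorname{Re}\zeta$ large and negative. There a continuation of $\lambda$ has the form $\exp\{p\zeta/\tau+\omega(t)\}$, with $\omega$ holomorphic near $t_0$. It equals $2t/g$ if
$$\zeta=\frac\tau p\big\{\log 2t-\omega(t)-\log g\big\}.$$
For large $g>0$ the right side, as a function of $\zeta$, is a contraction of the closed unit disc centred at $\frac\tau p\{\log2t_0-\omega(t_0)-\log g\}$ into itself. So for every large $g$ there is a point $t_g$ at which $2t_g/g$ is an eigenvalue, and $t_g\to t_0$. Lemma 3.2 now excludes $\operatorname{Re}t_0>0$, and Lemma 2.1(c) excludes $\operatorname{Re}t_0<0$.

*Case (L1).* Young's inequality gives $\log M(t)=O(t^{1+1/\varepsilon})$ as $t\to\infty$. By (8) and Lemma 2.1(d), $\Xi$ has finite order. Its zeros are imaginary and come in conjugate pairs, so $\Xi(t)$ and $\Xi(-t)$ have the same zeros with the same multiplicities. Hadamard's theorem gives
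$$\Xi(t)=e^{P(t)}\,\Xi(-t)$$
with a polynomial $P$. Normalized by $P(0)=0$, it is real and odd.

By (8), $\Xi$ is bounded on each half-plane $\operatorname{Re}t\le\sigma$. The logarithm of the modulus of a nonzero bounded holomorphic function on a half-plane is integrable on the boundary against $ds/(1+s^2)$ [12, Chapter III]. The same is therefore true of
$$\operatorname{Re}P(1+is)=\log|\Xi(1+is)|-\log|\Xi(-1-is)|.$$
If $P$ had degree $k\ge3$, this would be a polynomial in $s$ of degree $k-1\ge2$, which is not integrable. So $P$ is linear, and differentiation at $0$ gives $P(t)=2\tau\ell_1t$.

For $t>0$ it follows that $M(t)\le\lambda(t)=e^{2\ell_1t}\lambda(-t)\le e^{2\ell_1t}$. As $t\to\infty$, $t^{-1}\log M(t)$ tends to the diameter $\Delta$ of the support. Hence $\Delta$ is finite and
$$\Delta\le2\ell_1=4\int F(1-F)\,dx\le\Delta.$$
Equality forces $F=\frac12$ between the two ends of the support, so $\mu$ is a fair two-point law.

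*Case (L2).* Take the centre of symmetry to be $0$. Since $\Xi$ has no zeros off the imaginary axis, $\lambda$ extends from each real half-axis to a zero-free holomorphic function on the corresponding open half-plane. For real $t$ the positive eigenfunction is even. The determinant argument, applied to the restriction of $K_t$ to even functions, shows that $\lambda(t)$ has an even eigenfunction throughout both half-planes.

We claim that $\lambda(t)\ne-\lambda(-t)$ for $\operatorname{Re}t>0$. Otherwise there are nonzero even $\psi,\chi$ with $K_t\psi=z\psi$ and $K_{-t}\chi=-z\chi$, where $z\ne0$. The kernels are symmetric, so
$$0=\int\chi\,(K_t+K_{-t})\psi\,d\mu=2\int e^{-tx}\psi\,d\mu\int e^{-tx}\chi\,d\mu.$$
The first integral on the right is nonzero by Lemma 2.2, so the second vanishes. Then $(K_t+K_{-t})\chi=0$. Thus $K_t\chi=z\chi$ and $c(\chi)=0$, contrary to Lemma 2.2.

The function $\Omega(t)=-\lambda(t)/\lambda(-t)$ is therefore holomorphic on the right half-plane and omits $0$ and $1$. By Schottky's theorem in Ahlfors's form [1], a holomorphic function $f$ on the unit disc that omits $0$ and $1$ satisfies
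$$\log|f(u)|\le\frac{1+|u|}{1-|u|}\big(7+\log^+|f(0)|\big).$$
With $t=(1+u)/(1-u)$ this gives $|\Omega(t)|\le e^{Ct}$ for real $t\ge1$. Hence $M(t)\le\lambda(t)\le e^{Ct}$. The support is bounded, and case (L1) applies.

*Case (L3).* Let $\rho$ be the Poisson mean. The operator $K_t$ is an entire function of $q=e^t$, and it is self-adjoint for real $q$. By Rellich's theorem [11, Chapter VII], its top eigenvalue is given for small $q>0$ by a convergent power series in $q$, with constant term $\max_x\mu(\{x\})>0$. So $\Xi$ has period $2\pi i$, and $\Xi(t)=\Psi(e^t)$ with $\Psi$ entire and $\Psi(0)\neq0$.

Here $M(t)=\exp\{\rho(q^2+q^{-2}-2)/2\}$, so $\Psi$ has order at most two. Its zeros lie on $|q|=1$ and are finite in number. By Hadamard's theorem, $\Psi(q)e^{-\tau\rho(q^2-2)/2}$ is a polynomial times the exponential of a polynomial. By Lemma 2.1(d) it tends to $1$ as $q\to+\infty$, so it is identically $1$. Its value at $q=1$ is $e^{\tau\rho/2}$, a contradiction. ∎

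The obstruction survives when the summand may depend on $n$ and is not required to have moments.

**Theorem 3.3 (Distance from convolution powers).** *Let $\mu$ be light and not a fair two-point law. There are $\beta$ and $n_0$, depending on $\mu$, such that for all $n\ge n_0$ and every probability law $\nu$ on $\mathbb R$,*
$$d_K(D_n^c,\nu^{*n})\ge n^{-\beta},\qquad d_K(D_{n+1},\nu^{*n})\ge n^{-\beta}.$$

*Proof.* By Theorem 3.1 the numbers $\lambda^{(k)}(0)$ are not a moment sequence. By Hamburger's theorem there is a real polynomial $p(x)=\sum_{j=0}^ra_jx^j$ with
$$\sum_{j,k}a_ja_k\lambda^{(j+k)}(0)=-c<0.$$
Define coefficients $c_{n,k}$ and a functional $J_n$ by
$$\Big|p\Big(\frac{e^{ix/n}-1}{i/n}\Big)\Big|^2=\sum_{|k|\le r}c_{n,k}e^{ikx/n},\qquad J_nu=\sum_{|k|\le r}c_{n,k}\,u(ik/n).$$
Then $\sum_k|c_{n,k}|\le Cn^{2r}$, and $J_nu_\nu\ge0$ for $u_\nu(is)=\int e^{isx}\nu(dx)$. Constants in this proof do not depend on $n$ or $\nu$.

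Let $V_n$ be $D_n^c$ or $D_{n+1}$, and let $u_n(t)=(\mathbb E e^{tV_n})^{1/n}$ with $u_n(0)=1$. By Lemma 2.1(b), for large $n$ this is holomorphic on a fixed disc about $0$, where it converges uniformly to $\lambda$. The functional $J_n$ is the quadratic form above with derivatives replaced by difference quotients of step $\pm i/n$. Hence $J_nu_n\to-c$.

Put $\epsilon=d_K(V_n,\nu^{*n})+e^{-n}$. We may assume that $\epsilon$ is below any fixed constant. Lemma 2.1(b) and Markov's inequality give $\Pr(V_n>Cn)\le e^{-n}$. Integration by parts over $[-1,Cn]$ then gives
$$|u_\nu(is)^n-u_n(is)^n|\le C\epsilon\qquad(|s|\le r/n).$$
In this range $u_n(is)=1+O(1/n)$, so $|u_n(is)|^n$ is bounded below. Taking $n$th roots continuously from $s=0$, we obtain $|u_\nu(is)-u_n(is)|\le C\epsilon/n$. Therefore
$$0\le J_nu_\nu\le-c+o(1)+Cn^{2r-1}\epsilon,$$
and the claim holds with $\beta=2r$. ∎

The normal $D_n^c$ has a continuous law, and convolution powers are preserved by scaling. So for the multinomial statistic itself, and each $n\ge n_0$,
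$$\liminf_{N\to\infty}\ \inf_\nu\ d_K(d^c,\nu^{*n})\ge n^{-\beta}.$$

**Remark 3.4 (Signs of the higher cumulants).** The four constants $\ell_1,\dots,\ell_4$ evaluated in [4] are positive, but infinitely many of the normal $\ell_m$ are negative. Indeed, if $\log\lambda$ were entire, $\lambda(t)$ would be an eigenvalue for every complex $t$, so $|\lambda(t)|\le\|K_t\|\le1+e^{2|t|^2}$. Then $\log\lambda$ would be a polynomial of degree at most two, whereas $\ell_3\ne0$. So $\sum\ell_mt^m/m!$ has a finite radius of convergence. It has no real singularity, and Pringsheim's theorem gives the claim.

## 4. The logistic parent

For a function $h$ put
$$Y_j=|W_{j+1}-W_j|+h(W_{j+1})-h(W_j).$$
The added terms telescope, and on the ring they cancel. If $Y_1$ is independent of $W_1$, then each $Y_j$ is independent of $W_1,\dots,W_j$, so the $Y_j$ are i.i.d. The next theorem needs no exponential moment.

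**Theorem 4.1 (Independent corrected terms).** *Let $\mu$ be nondegenerate with finite mean. There is an $h\in L^1(\mu)$ making $Y_1$ independent of $W_1$ if and only if $\mu$ is a logistic law or a fair two-point law. For $F(x)=1/(1+e^{-x})$, with density $f$, one can take $h=-\log f$. The $Y_j$ are then exponential with mean $2$, so for every $n\ge2$*
$$D_n+\log\frac{f(W_1)}{f(W_n)}\sim\chi^2_{2n-2}.$$

*Proof. Sufficiency.* For a fair two-point law take $h=0$. For the standard logistic law, $x=\log F-\log(1-F)$ and $h=-\log F-\log(1-F)$. Given $W_1=x$, therefore,
$$Y_1=2\log\frac{1-F(x)}{1-F(W_2)}\ \text{ if }W_2>x,\qquad Y_1=2\log\frac{F(x)}{F(W_2)}\ \text{ if }W_2<x.\tag{9}$$
Conditionally on either event, $e^{-Y_1/2}$ is uniform on $(0,1)$. Other logistic laws follow by an affine change of variable.

*Necessity.* For $\mu$-almost all $x$ the variables $|W-x|+h(W)-h(x)$ have one and the same law. Taking means shows that $h(x)=\mathbb E|W-x|$ almost everywhere, up to a constant. We use this continuous version, and then the law is the same for every $x$ in the support.

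Put $G(x)=\int_{-\infty}^xF$ and $H(x)=\int_x^\infty(1-F)$. Then $h=G+H$ and $x-\mathbb EW=G(x)-H(x)$. So half of the variable above is
$$Z_x=G(W)-G(x)\ \text{ if }W\ge x,\qquad Z_x=H(W)-H(x)\ \text{ if }W\le x.$$
For $x$ in the support, $Z_x=0$ exactly when $W=x$. All support points therefore carry the same mass. This settles the case of two points.

Suppose there are at least three. Let $T(y)=\Pr(Z_x>y)$. Letting $x$ tend to either end of the support shows that $G(W)$ and $H(W)$ both have the survival function $T$. Hence, for every support point $x$,
$$T(y)=T(y+G(x))+T(y+H(x))\qquad(y\ge0).\tag{10}$$
At a support point strictly between the two ends, both shifts are positive. If $T$ vanished for large $y$, repeated use of (10) would give $T(0)=0$, which is false. So $G(W)$ is unbounded and the support is infinite. The common mass is then $0$, and the support is uncountable. Since $G/H$ is strictly increasing between the two ends, there is a support point where $G(x)/H(x)$ is irrational.

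The Lau–Rao theorem [13] concerns nonnegative, locally integrable solutions of $T(y)=\int T(y+u)\,m(du)$, $y\ge0$, where $m$ is a $\sigma$-finite measure on $(0,\infty)$. It says that every such solution is almost everywhere $e^{-\alpha y}$ times a function having each support point of $m$ as a period. Here there are two incommensurable periods, $T$ is right-continuous, and $T(0)=1$. So $T(y)=e^{-\alpha y}$ with $\alpha>0$. It follows that, for all $x$,
$$1-F(x)=\Pr\{G(W)>G(x)\}=e^{-\alpha G(x)}.$$
Differentiating gives $F'=\alpha F(1-F)$, so $F$ is logistic. ∎

On the ring no correction is needed, and the gamma law is exact up to an exponentially small error.

**Theorem 4.2 (The cyclic law).** *For the standard logistic parent, $n\ge2$ and $\operatorname{Re}s\ge0$,*
$$\mathbb E e^{-sD_n^c/2}=\frac1{(1+s)^n}+\sum_{k=1}^\infty\Big(\frac{s}{(s+k)(s+k+1)}\Big)^n.\tag{11}$$
*The effective summand is exponential with mean $2$, the first $n-1$ moments of $D_n^c$ are those of $\chi^2_{2n}$, and*
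$$d_K(D_n^c,\chi^2_{2n})\le2\cdot3^{-n}.$$

*Proof.* Let $s>0$. Conjugate $K_{-s/2}$ by multiplication by $f^{s/2}$, and substitute $u=F(x)$. By (9) the result is
$$U_s\phi(u)=\int_0^1v^s\big\{u\,\phi(uv)+(1-u)\,\phi(1-v+uv)\big\}\,dv.$$
On $L^2(u^s(1-u)^s\,du)$ this operator is unitarily equivalent to $K_{-s/2}$, hence self-adjoint. For $\phi(u)=u^k$ the terms in $u^{k+1}$ cancel, and the coefficient of $u^k$ is
$$\lambda_k=\frac{k+1}{s+k+1}-\frac k{s+k}=\frac s{(s+k)(s+k+1)}.$$
Thus $U_s$ preserves the polynomials of degree at most $k$, for each $k$. The orthogonal polynomials of the weight are therefore a complete set of eigenfunctions, with eigenvalues $\lambda_k$. Now (2) gives (11) for $s>0$. Analyticity and continuity extend it to $\operatorname{Re}s\ge0$. The largest eigenvalue is $1/(1+s)$, so $\lambda(t)=1/(1-2t)$, and (1) gives the statement about moments.

For $s=iy$ and $k\ge1$,
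$$|\lambda_k|^2=\frac{y^2}{(y^2+k^2)(y^2+(k+1)^2)}\le\frac1{(2k+1)^2},\qquad \int_0^\infty|\lambda_k|^2\frac{dy}y=\frac{\log(1+1/k)}{2k+1}.$$
Fourier inversion then gives
$$d_K\le\frac1\pi\sum_{k\ge1}\int_0^\infty|\lambda_k|^n\frac{dy}y\le\frac{3^{2-n}}\pi\sum_{k\ge1}\frac1{k(2k+1)}=\frac{18(1-\log2)}\pi\,3^{-n}<2\cdot3^{-n}.\qquad∎$$

The logistic law is symmetric and has some exponential moments. So the word "all" in (L2) cannot be replaced by "some".

**Remark 4.3 (All cumulants of the linear sum).** For the standard logistic parent and $n\ge m\ge2$,
$$\kappa_m(D_n)=(m-1)!\,\big\{(n+1)2^m-4^m+(2^m-2)^2\zeta(m)\big\},$$
where $\zeta$ is Riemann's function. Indeed, $(I-\Pi_t)1=O(t)$ in the proof of Lemma 2.1(b), so $\mathbb E e^{tD_n}=A(t)\lambda(t)^{n-1}+O(t^{n+1})$. The positive eigenfunction is $f^{-t}$, which gives $A(t)=B(1-t,1-t)^2/B(1-2t,1-2t)$ in terms of the beta function. The Taylor series of $\log\Gamma$ at $1$ yields the formula.

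## 5. A gamma bound for the normal limit

The logistic laws are those for which $F(1-F)/F'$ is constant. For the normal parent, with distribution function $\Phi$ and density $\varphi$, put $w=\Phi(1-\Phi)/\varphi$. The variation of $w$ measures the departure of $\lambda$ from an exponential moment generating function, by identity (12) below.

**Theorem 5.1 (Gamma domination).** *Let the parent be standard normal. For $n\ge2$ and real $t<\sqrt\pi/2$,*
$$\mathbb E e^{tD_n}\le\lambda(t)^{n-1}\le\Big(1-\frac{2t}{\sqrt\pi}\Big)^{-(n-1)}.$$
*Consequently $\Pr(D_n\ge y\,\mathbb ED_n)$ for $y\ge1$, and $\Pr(D_n\le y\,\mathbb ED_n)$ for $0<y\le1$, are at most $(ye^{1-y})^{n-1}$.*

*Proof.* The first inequality follows from (2). For the second, let $t\ne0$. Let $\psi$ be the positive eigenfunction, which is even, and let $\chi=e^{th}$ with $h(x)=\mathbb E|W-x|$. Write $u=h'=2\Phi-1$, so that $1-u^2=4w\varphi$. Then
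$$\psi''=t^2\psi+\frac{2t}{\lambda(t)}\varphi\psi,\qquad \chi''=t^2\chi+2t(1-2tw)\varphi\chi.$$
The Wronskian $\psi'\chi-\psi\chi'=\chi\{\psi'-t\psi+t(1-u)\psi\}$ is odd. It tends to $0$ at $+\infty$ by (4), because $\psi$ and $\chi$ grow at most exponentially. Integrating its derivative over $\mathbb R$ gives
$$1-\frac1{\lambda(t)}=2t\,\frac{\int w\,\psi\chi\,d\mu}{\int\psi\chi\,d\mu}.\tag{12}$$

Next, $w$ decreases in $|x|$. For $x>0$ we have $\varphi w'=-xk$, where $k=\varphi u/x-\Phi(1-\Phi)$. Since $k(\infty)=0$ and $k'=\varphi\,(2x\varphi-u)/x^2<0$, we have $k>0$.

For $t>0$ the functions $\psi$ and $\chi$ are convex and even, so $\psi\chi$ increases in $|x|$. For $t<0$ both decrease in $|x|$. This is clear for $\chi$. The function $\psi$ is a positive multiple of $\lim_j\lambda(t)^{-j}K_t^j1$, and products and convolutions of nonnegative even unimodal functions are even and unimodal.

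By Chebyshev's association inequality, the ratio in (12) is at most $\int w\,d\mu=\ell_1/2=1/\sqrt\pi$ when $t>0$, and at least this when $t<0$. In both cases $1-1/\lambda(t)\le2t/\sqrt\pi$. The tail bounds follow from Markov's inequality with $2t/\sqrt\pi=1-1/y$. ∎

**Remark 5.2 (Sharpness).** Since $2w\le2w(0)=\sqrt{\pi/2}$, identity (12) also gives a lower bound. For all $s\ge0$,
$$\frac1{1+1.254\,s}\le\lambda(-s)\le\frac1{1+1.128\,s}.$$
So $\lambda(-s)$ lies between the Laplace transforms of two nearby exponential laws, although by Theorem 3.1 it is the transform of no probability law.

For the event $D_n\ge y\,\mathbb ED_n$, the Borell–TIS bound stated in [4] has exponent $(y-1)^2(n-1)^2/\{\pi(2n-3)\}$. As $y\to1$, the exponent $(n-1)(y-1-\log y)$ of Theorem 5.1 is larger by the factor $\pi(2n-3)/(2n-2)$. Far in the right tail the Borell–TIS bound remains the better one.

## 6. Discussion

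*The normal limit.* The linear growth of the cumulants in (1) does not come from any independent summand. For large $n$, every approximation by an $n$-fold convolution has an error of at least a fixed power of $n$. This covers all infinitely divisible approximations, including the gamma and shifted gamma laws.

*Other parents.* The classification by telescoping corrections is complete for parents with finite mean. The classification by effective summands is proved only for light parents, with the logistic law as an example beyond that class.

*Finite samples.* Theorem 5.1 concerns the limit $N\to\infty$ and does not certify the level of a test at finite $N$. Case (L3) concerns independent Poisson counts, without conditioning on their total.

## 7. Open problems

1. **Asymmetric parents.** Does Theorem 3.1 hold for every parent with all exponential moments? The argument that locates the zeros of $\Xi$ already works in that generality.
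2. **Exponential tails.** Does any parent other than the logistic and fair two-point laws have an effective summand?
3. **The exponent.** Find the first Hankel matrix of the normal sequence $\lambda^{(k)}(0)$ that is not positive semidefinite, and the true order of $\inf_\nu d_K(D_n^c,\nu^{*n})$.
4. **Finite $N$.** For which $N$ and $n$ does the right-tail bound of Theorem 5.1 hold for $\sqrt{n/N}\,d$?

## References

1. L. V. Ahlfors, An extension of Schwarz's lemma, *Trans. Amer. Math. Soc.* 43 (1938).
2. M. Ahsanullah, G. P. Yanev and C. Onica, Characterizations of logistic distribution through order statistics with independent exponential shifts, arXiv:1112.3982.
3. N. Banić and N. Elezović, Comb test: histogram uniformity testing based on discrete total variation, arXiv:2606.01465.
4. N. Banić and N. Elezović, Properties of the discrete total variation distribution: the limit law, its cumulants, and the tail approximation, arXiv:2611.41614.
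5. N. Banić and N. Elezović, The exact null distribution of the discrete total variation, arXiv:2611.41657.
6. T. W. Burkhardt, Localisation–delocalisation transition in a solid-on-solid model with a pinning potential, *J. Phys. A* 14 (1981).
7. A. A. Gol'dberg and I. V. Ostrovskii, On the growth of entire ridge functions with real zeros (in Russian), *Mat. Fiz. i Funkts. Anal.* 5 (1974).
8. M. I. Gordin, The central limit theorem for stationary processes, *Dokl. Akad. Nauk SSSR* 188 (1969).
9. C.-Y. Hu and G. D. Lin, Characterizations of the logistic and related distributions, arXiv:1803.06620.
10. A. R. Kamat, On the mean successive difference and its ratio to the root mean square, *Biometrika* 40 (1953).
11. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
12. P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.
13. K.-S. Lau and C. R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, *Sankhyā A* 44 (1982).
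14. E. Lukacs, *Characteristic Functions*, 2nd ed., Griffin, 1970.
15. G. Pöschl and E. Teller, Bemerkungen zur Quantenmechanik des anharmonischen Oszillators, *Z. Phys.* 83 (1933).
16. R. P. Stanley, Eulerian partitions of a unit hypercube, in *Higher Combinatorics*, Reidel, 1977.
17. S. Tanny, A probabilistic interpretation of Eulerian numbers, *Duke Math. J.* 40 (1973).
18. W. R. van Zwet, *Convex Transformations of Random Variables*, Mathematisch Centrum, 1964.
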